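\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Convergence Proof for Rank-One Atomic Decomposition (ROAD)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rank-one atomic decomposition (ROAD), due to Cheng and Dai, learns a dictionary by splitting the data into column-sparse matrices of rank one. Their main theorem states that an alternating direction method of multipliers (ADMM) for this model converges to a stationary point if the penalty parameters $\rho_i$ and the slack weights $\beta_i$ satisfy $\rho_i>\beta_i+2$. Existing analyses of such methods rest on non-smooth variational analysis. We give a short proof in which only polynomials are differentiated. Eliminating the multiplier turns the augmented Lagrangian into a sum of three nonnegative terms, and factoring the non-smooth variables turns this sum into a quartic polynomial. The one non-elementary ingredient is the classical {\L}ojasiewicz inequality for polynomials. The proof gives convergence of the whole sequence from any initial point, and it needs only $\rho_i>\beta_i$.
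\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{parse} models describe each signal by a few atoms from a dictionary, and dictionary learning infers these atoms from examples. Classical methods such as MOD \cite{mod} and K-SVD \cite{ksvd} improve the coefficients and the atoms in turn. Cheng and Dai \cite{rop,road} instead merge each atom with its coefficients into one rank-one matrix, and compute these matrices by a non-convex ADMM. The main theorem of their paper \cite[Theorem 2]{road} states that the inexact version of this ADMM converges to a stationary point.

Two kinds of argument are available for such a statement. The first is the direct one in \cite{road}. It follows the augmented Lagrangian through every primal and dual update, bounds it from below by a separate calculation, and treats the rank constraint through prox-regularity. It then argues that successive differences of the iterates tend to zero. This alone does not show that the iterates have a limit.

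The second kind obtains a limit from the Kurdyka--{\L}ojasiewicz (KL) property. Li and Pong \cite{lipong} treat two blocks of variables, and Themelis and Patrinos \cite{themelis} simplify and sharpen the two-block theory with an envelope function. Wang, Yin and Zeng \cite{wang}, on whose work \cite{rop,road} build, allow many blocks with one sufficiently large penalty parameter. Closest to ROAD is the three-block method of Yang, Pong and Chen \cite{yang}. It also has a quadratic last block, although its convex and non-convex blocks come in the opposite order. For equal weights its threshold is already $\rho>\beta$. The recent work \cite{lin} allows a non-smooth last block, and again uses the KL property for the whole sequence.

However, this second route is long. One has to balance the ascent of the dual step against the descent of the primal steps, construct and bound limiting subgradients, and pass to the limit in them. One also needs the extension of the {\L}ojasiewicz inequality to non-smooth, extended-valued functions \cite{bdl}.

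In this paper we show that ROAD needs none of this. The contributions are the following.
\begin{itemize}
\item We prove the theorem of Cheng and Dai in full, including the existence of the limit, for all $\rho_i>\beta_i>0$.
\item One identity, equation \eqref{eq:E} below, yields descent, the lower bound and boundedness of the iterates.
\item The two non-smooth terms are removed together by factoring their arguments. The gradient with respect to the factors is exactly zero, so there is nothing to estimate in these variables.
\end{itemize}

The individual devices have precedents. Substituting for the multiplier to expose a coordinate descent method is illustrated on an example in \cite[Section 1.2]{wang}. Measuring progress just after the non-smooth step underlies the envelope of \cite{themelis}, and the non-convex block is recovered from the others as in \cite{lipong}. The factorization of the $\ell_{2,1}$ norm is the Hadamard parametrization \cite{hoff,poon}, and the transfer of {\L}ojasiewicz inequalities between a function and such a lift is studied in \cite{yu,ouyang}. Uschmajew \cite{uschmajew} applied the classical inequality to rank-one factors in the higher-order power method. The summation in Lemma~\ref{lem:length} is {\L}ojasiewicz's argument in discrete form \cite{absil}, made uniform by compactness as in \cite{bst}. What we add is their combination into a short proof.

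Section~\ref{sec:background} recalls the model. Section~\ref{sec:admm} describes the solver, then states and proves the theorem. Section~\ref{sec:conclusion} concludes.

\subsection{Notation}

Matrices and tuples of matrices are treated as vectors, with the Euclidean (Frobenius) inner product and norm $\|\cdot\|$. For a positive diagonal operator $D$ we put $\|x\|_D^2=\langle x,Dx\rangle$. The sum of the norms of the columns of $X$ is $\|X\|_{2,1}$, and $[K]=\{1,\dots,K\}$.

A vector $g$ lies in the proximal subdifferential $\partial_p\phi(\bar x)$ if $\phi(\bar x)$ is finite and, for some $\sigma\ge0$,
\begin{equation}\label{eq:prox}
\phi(x)\ge\phi(\bar x)+\langle g,x-\bar x\rangle-\sigma\|x-\bar x\|^2
\quad\text{for all $x$ near $\bar x$.}
\end{equation}
This set is contained in the usual (limiting) subdifferential $\partial\phi(\bar x)$. For convex $\phi$, both equal the subdifferential of convex analysis.

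\section{Background}\label{sec:background}

Let $Y\in\mathbb R^{M\times N}$ be the training data, and let $\mathcal R_1$ be the closed set of $M\times N$ matrices of rank at most one. Put
\[
f_1(X)=\|X\|_{2,1},\qquad
f_2(X)=\begin{cases}0,&X\in\mathcal R_1,\\+\infty,&X\notin\mathcal R_1.\end{cases}
\]
Both functions are nonnegative and lower semi-continuous. ROAD approximates $Y$ by a sum of $K$ matrices on which $f_1+f_2$ is small. The inexact formulation of \cite{road} keeps three copies $X_{1,k},X_{2,k},X_{3,k}$ of the $k$-th summand and links them by slack matrices with weights $\beta_1,\beta_2,\beta_3>0$:
\begin{align}
\min\;&\sum_k\sum_{i=1}^2\Big(f_i(X_{i,k})+\frac{\beta_i}{2}\|Z_{i,k}\|^2\Big)+\frac{\beta_3}{2}\|Z_3\|^2\nonumber\\
\text{s.t.}\;&X_{i,k}=X_{3,k}+Z_{i,k}\quad(i=1,2,\ k\in[K]),\qquad Y=\sum_kX_{3,k}+Z_3.\label{eq:road}
\end{align}
The three groups of constraints carry scaled multipliers $\Lambda_{1,k},\Lambda_{2,k},\Lambda_3$ and penalty parameters $\rho_1,\rho_2,\rho_3$.

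\section{Inexact ADMM for ROAD}\label{sec:admm}

\subsection{The Solver}

Group the variables as
\begin{align*}
u&=\big((X_{1,k})_k,(X_{2,k})_k\big), & v&=(X_{3,k})_k,\\
z&=\big((Z_{1,k})_k,(Z_{2,k})_k,Z_3\big), & \lambda&=\big((\Lambda_{1,k})_k,(\Lambda_{2,k})_k,\Lambda_3\big),
\end{align*}
and define
\[
f(u)=\sum_k\sum_{i=1}^2f_i(X_{i,k}),\qquad
Av=\Big(v,\,v,\,\sum_kX_{3,k}\Big),\qquad
r(u,v)=(u,Y)-Av.
\]
The linear map $A$ is injective, and the constraints of \eqref{eq:road} read $r(u,v)=z$. Let $\beta$ and $\rho$ be the diagonal operators that multiply the $i$-th group of $z$ by $\beta_i$ and $\rho_i$, respectively. The augmented Lagrangian is
\begin{equation}\label{eq:L}
\mathcal L(u,v,z,\lambda)=f(u)+\tfrac12\|z\|_\beta^2+\langle\rho\lambda,\,r(u,v)-z\rangle+\tfrac12\|r(u,v)-z\|_\rho^2 .
\end{equation}
With $r^l=r(u^l,v^l)$, the iteration of \cite{road} is
\begin{subequations}\label{eq:admm}
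\begin{align}
u^{l+1}&\in\argmin_u\mathcal L(u,v^l,z^l,\lambda^l),\label{eq:u}\\
v^{l+1}&=\argmin_v\mathcal L(u^{l+1},v,z^l,\lambda^l),\label{eq:v}\\
z^{l+1}&=\argmin_z\mathcal L(u^{l+1},v^{l+1},z,\lambda^l),\label{eq:z}\\
\lambda^{l+1}&=\lambda^l+r^{l+1}-z^{l+1}.\label{eq:lambda}
\end{align}
\end{subequations}
Step \eqref{eq:u} collects the first two updates of \cite{road}, since it separates into
\begin{equation}\label{eq:X}
X_{i,k}^{l+1}\in\argmin_X\;f_i(X)+\frac{\rho_i}{2}\|X-X_{3,k}^l-Z_{i,k}^l+\Lambda_{i,k}^l\|^2
\qquad(i=1,2,\ k\in[K]).
\end{equation}
Every subproblem is proper, lower semi-continuous and coercive, so its minimum is finite and attained. When the projection onto $\mathcal R_1$ in \eqref{eq:X} is not unique, any choice is allowed.

\subsection{Convergence of the Solver}

\begin{thm}\label{thm:main}
Let $\rho_i>\beta_i>0$ for $i=1,2,3$. From any initial point, the sequence generated by \eqref{eq:admm} converges. Its limit $(u^*,v^*,z^*,\lambda^*)$ satisfies $0\in\partial_p\mathcal L\subseteq\partial\mathcal L$. Explicitly, for $i=1,2$ and all $k\in[K]$,
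\begin{subequations}\label{eq:kkt}
\begin{align}
&X_{i,k}^*=X_{3,k}^*+Z_{i,k}^*,\qquad Y=\sum_kX_{3,k}^*+Z_3^*,\label{eq:kkt-lambda}\\
&0\in\partial_pf_i(X_{i,k}^*)+\rho_i\Lambda_{i,k}^*,\label{eq:kkt-u}\\
&0=\rho_1\Lambda_{1,k}^*+\rho_2\Lambda_{2,k}^*+\rho_3\Lambda_3^*,\label{eq:kkt-v}\\
&\beta z^*=\rho\lambda^*.\label{eq:kkt-z}
\end{align}
\end{subequations}
\end{thm}

Theorem 2 of \cite{road} is the case $\rho_i>\beta_i+2$. Condition \eqref{eq:kkt-z} is not listed there, but it is the $z$-component of $0\in\partial\mathcal L$.

The proof quotes one result, a classical fact about polynomials.

\begin{prop}[{\L}ojasiewicz {\cite[p.~92]{loj}}; see also \cite{absil}]\label{prop:loj}
Let $P$ be a real polynomial on $\mathbb R^n$ and let $\bar q\in\mathbb R^n$. There are $C>0$ and $\theta\in(0,1)$ such that
$|P(q)-P(\bar q)|^\theta\le C\|\nabla P(q)\|$
for all $q$ in an open neighborhood of $\bar q$.
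\end{prop}

\subsection{Proof}

Throughout, $l\ge1$. Write $\tau=\rho^{-1}\beta$, $\Delta v^l=v^{l+1}-v^l$ and $\Delta z^l=z^{l+1}-z^l$.

\subsubsection{Descent without the multiplier}

By \eqref{eq:z} and \eqref{eq:lambda}, we have $\beta z^l=\rho(\lambda^{l-1}+r^l-z^l)=\rho\lambda^l$. Using \eqref{eq:lambda} once more,
\begin{equation}\label{eq:elim}
\lambda^l=\tau z^l,\qquad r^{l+1}-z^{l+1}=\tau\Delta z^l .
\end{equation}
Substitute $\lambda=\tau z$ in \eqref{eq:L}. Since $\|r\|_\beta^2=\|z\|_\beta^2+2\langle\beta z,r-z\rangle+\|r-z\|_\beta^2$, the result is
\begin{equation}\label{eq:E}
E(u,v,z):=\mathcal L(u,v,z,\tau z)
=f(u)+\underbrace{\tfrac12\|r(u,v)\|_\beta^2+\tfrac12\|r(u,v)-z\|_{\rho-\beta}^2}_{=:\,Q(u,v,z)} .
\end{equation}
Thus steps \eqref{eq:u} and \eqref{eq:v} minimize $E$ in $u$ and in $v$. Put
\[
e_l=E(u^{l+1},v^l,z^l)=\min_uE(u,v^l,z^l),\qquad
d_l=\big(\|A\Delta v^l\|_\rho^2+\|\Delta z^l\|_{\rho-\beta}^2\big)^{1/2}.
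\]
As $A$ is injective and $\rho_i>\beta_i$, the number $d_l$ is the length of $(\Delta v^l,\Delta z^l)$ in a fixed norm.

\begin{lem}\label{lem:descent}
We have $0\le e_{l+1}\le e_l-\frac12d_l^2$, and the iterates are bounded.
\end{lem}

\begin{proof}
In $v$, the function $E$ is quadratic with Hessian $A^T\rho A$. Hence
\begin{equation}\label{eq:vstep}
E(u^{l+1},v,z^l)=E(u^{l+1},v^{l+1},z^l)+\tfrac12\|A(v-v^{l+1})\|_\rho^2,
\end{equation}
and the $v$-step lowers $E$ by $\frac12\|A\Delta v^l\|_\rho^2$. The $z$-step changes only the last term of \eqref{eq:E}. By \eqref{eq:elim}, it lowers this term by
\[
\tfrac12\|(I+\tau)\Delta z^l\|_{\rho-\beta}^2-\tfrac12\|\tau\Delta z^l\|_{\rho-\beta}^2\ge\tfrac12\|\Delta z^l\|_{\rho-\beta}^2,
\]
because $\tau$ is diagonal and positive. The next $u$-step does not increase $E$, and $E\ge0$. This proves the inequalities.

At $(u^{l+1},v^l,z^l)$, each of the three terms of \eqref{eq:E} is therefore at most $e_1$. This bounds $X_{1,k}$, $r$ and $z$, and hence $\lambda$. The components $X_{1,k}-X_{3,k}$ and $X_{2,k}-X_{3,k}$ of $r$ then bound $X_{3,k}$ and $X_{2,k}$.
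\end{proof}

\subsubsection{Convergence of the iterates}

We now replace $E$ by a polynomial.

\begin{lem}\label{lem:length}
The series $\sum_ld_l$ converges.
\end{lem}

\begin{proof}
For $p=(G_k,t_k,a_k,b_k)_{k\in[K]}$ with $G_k\in\mathbb R^{M\times N}$, $a_k\in\mathbb R^M$ and $t_k,b_k\in\mathbb R^N$, define
\[
\pi(p)=\big((G_k\diag(t_k))_k,\,(a_kb_k^T)_k\big),\qquad
P(p,v,z)=\frac12\sum_k\big(\|G_k\|^2+\|t_k\|^2\big)+Q(\pi(p),v,z).
\]
Then $P$ is a quartic polynomial. For a scalar $t$ and a vector $g$ we have $\frac12(t^2+\|g\|^2)\ge\|tg\|$, with equality if $|t|=\|g\|$. Applied column by column, this gives $P(p,v,z)\ge E(\pi(p),v,z)$.

Write each column of $X_{1,k}^{l+1}$ as $tg$ with $|t|=\|g\|$, and each $X_{2,k}^{l+1}\in\mathcal R_1$ as $ab^T$ with $\|a\|=\|b\|$. This yields $p^l$ with $\pi(p^l)=u^{l+1}$. Each of these factors has norm at most $\|u^{l+1}\|^{1/2}$, so the points $q^l=(p^l,v^l,z^l)$ are bounded. Moreover,
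\[
P(q^l)=e_l\le E(\pi(p),v^l,z^l)\le P(p,v^l,z^l)\qquad\text{for all }p .
\]
Thus $p^l$ minimizes $P(\cdot,v^l,z^l)$, and $\nabla_pP(q^l)=0$. The other partial gradients are those of $E$ at $(u^{l+1},v^l,z^l)$. By \eqref{eq:vstep} and \eqref{eq:elim}, they are
\begin{align*}
\nabla_vP(q^l)&=-A^T\rho A\,\Delta v^l,\\
\nabla_zP(q^l)&=-(\rho-\beta)\big(r(u^{l+1},v^l)-z^l\big)=-(\rho-\beta)\big(A\Delta v^l+(I+\tau)\Delta z^l\big).
\end{align*}
Hence $\|\nabla P(q^l)\|\le C_0d_l$ with $C_0$ independent of $l$.

Let $e_*=\lim e_l$ and $\varepsilon_l=e_l-e_*$, so that $\varepsilon_l\downarrow0$. The cluster points of $(q^l)$ form a compact set on which $P=e_*$. Apply Proposition~\ref{prop:loj} at each of them, keep finitely many neighborhoods that cover the set, and let $C$ and $\theta$ be the largest of their constants and exponents. For all large $l$, the point $q^l$ lies in one of these neighborhoods and $\varepsilon_l\le1$, so $\varepsilon_l^\theta\le CC_0d_l$. Lemma~\ref{lem:descent} and the weighted AM--GM inequality $\varepsilon_l^\theta\varepsilon_{l+1}^{1-\theta}\le\theta\varepsilon_l+(1-\theta)\varepsilon_{l+1}$ now give
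\[
\frac{1-\theta}{2}\,d_l^2\le(1-\theta)(\varepsilon_l-\varepsilon_{l+1})
\le\varepsilon_l^\theta\big(\varepsilon_l^{1-\theta}-\varepsilon_{l+1}^{1-\theta}\big)
\le CC_0\,d_l\big(\varepsilon_l^{1-\theta}-\varepsilon_{l+1}^{1-\theta}\big).
\]
Therefore $d_l\le\frac{2CC_0}{1-\theta}(\varepsilon_l^{1-\theta}-\varepsilon_{l+1}^{1-\theta})$ for all large $l$, trivially so when $d_l=0$. The right side telescopes.
\end{proof}

By Lemma~\ref{lem:length}, $(v^l,z^l)$ is a Cauchy sequence. By \eqref{eq:elim},
\[
\lambda^l=\tau z^l,\qquad (u^{l+1},Y)=Av^{l+1}+z^{l+1}+\tau\Delta z^l,
\]
so $\lambda^l$ and $u^l$ converge as well.

\subsubsection{Stationarity of the limit}\label{sec:limit}

Letting $l\to\infty$ in \eqref{eq:elim} gives \eqref{eq:kkt-z} and \eqref{eq:kkt-lambda}. The optimality condition of \eqref{eq:v} is $A^T\rho(\lambda^l+r^{l+1}-z^l)=0$. Its limit is $A^T\rho\lambda^*=0$, which is \eqref{eq:kkt-v}. Next, compare the minimizer in \eqref{eq:X} with a fixed matrix $X$ and let $l\to\infty$. Lower semi-continuity of $f_i$ and \eqref{eq:kkt-lambda} give
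\[
f_i(X_{i,k}^*)+\frac{\rho_i}{2}\|\Lambda_{i,k}^*\|^2\le f_i(X)+\frac{\rho_i}{2}\|X-X_{i,k}^*+\Lambda_{i,k}^*\|^2\qquad\text{for all }X.
\]
After expanding the square, this is \eqref{eq:prox} with $g=-\rho_i\Lambda_{i,k}^*$ and $\sigma=\rho_i/2$, which proves \eqref{eq:kkt-u}.

Finally, $\mathcal L-f$ is a quadratic polynomial. At the limit, its gradients in $\lambda$, $v$ and $z$ vanish by \eqref{eq:kkt-lambda}, \eqref{eq:kkt-v} and \eqref{eq:kkt-z}, and its gradient in $X_{i,k}$ is $\rho_i\Lambda_{i,k}^*$ for $i=1,2$. Add its Taylor expansion to the $2K$ inequalities just obtained. The linear terms cancel, and so $0\in\partial_p\mathcal L(u^*,v^*,z^*,\lambda^*)$. This proves Theorem~\ref{thm:main}.\hfill$\square$

\subsection{Discussion: Why the Factors Need No Control}

The factors $p^l$ are not iterates of an algorithm. They are chosen afresh at each step, and Lemma~\ref{lem:length} uses only that they are bounded minimizers. They may vanish or change sign, and they need not converge. This differs from \cite{uschmajew}, where the descent takes place in the factors and their norms must be bounded away from zero. It is also why zero columns, zero atoms and ties between singular values require no separate treatment, and why no regularity of $\mathcal R_1$ or of the projection onto it is used.

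\subsection{Discussion: Where the {\L}ojasiewicz Inequality Enters}

Proposition~\ref{prop:loj} serves only to show that there is a single cluster point, the step that the argument in \cite{road} omits. Asymptotic stationarity, at which that argument aims, needs no quoted result. Indeed, Lemma~\ref{lem:descent} gives boundedness and $d_l\to0$. Along any convergent subsequence of $(u^{l+1},v^{l+1},z^{l+1},\lambda^{l+1})$, the triple $(v^l,z^l,\lambda^l)$ therefore has the same limit as its successor. Section~\ref{sec:limit} then applies unchanged, and shows that every cluster point satisfies \eqref{eq:kkt}.

\section{Conclusion}\label{sec:conclusion}

We have proved that the inexact ADMM for ROAD converges to a stationary point whenever $\rho_i>\beta_i>0$, which contains the theorem of Cheng and Dai. The proof completes one square, factors the non-smooth variables, and applies the classical gradient inequality to one quartic polynomial. Like the original theorem, it makes no claim about the exact ADMM of \cite{road}, which has no quadratic slack terms.

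\end{document}
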